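# Fluctuations of Linear Spectral Statistics of Sums of Separable Covariance Components without Norm Bounds, Commutativity or Fourth Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S_n=n^{-1}XX^*$ and $X=\sum_{r=1}^KA_r^{1/2}Z_rB_r^{1/2}$, where $K$ is fixed and $p/n$ is bounded. The $p\times n$ matrices $Z_r$ have independent, standardized, uniformly square integrable entries. Either the model is real, or the entries satisfy $\mathbb Ez^2=0$. The positive semi-definite matrices $A_r,B_r$ need not commute and may have arbitrarily large norms. We require that their spectral distributions be tight, and that the partner of an unbounded factor have a non-degenerate spectrum. For test functions that are smooth on $[0,\infty]$ up to a multiple of $\log(1+x)$, we split the linear spectral statistic into an explicit sum of independent variables and a remainder. If a truncated fourth moment $s_n^2$ stays bounded, the remainder is asymptotically Gaussian and independent of the sum. If $s_n\to\infty$, its fluctuations are $o_P(s_n)$. This yields a CLT with explicit mean and covariance under bounded fourth moments and a Lindeberg condition, a necessary and sufficient condition for the CLT when $s_n$ is bounded, and a CLT for bounded test functions when $s_n\to\infty$.

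## 1 Introduction

A linear spectral statistic (LSS) of a $p\times p$ matrix $S_n$ with eigenvalues $\lambda_j$ is a sum
$$\operatorname{tr}f(S_n)=\sum_{j=1}^pf(\lambda_j).$$
Its first-order behavior is described by the limiting spectral distribution (LSD), which typically requires two moments and convergence of the population spectra. Central limit theorems (CLTs) for LSS usually require much more, namely four moments and bounded population spectra.

The basic CLT for sample covariance matrices is due to Bai and Silverstein [3]. Najim and Yao [19] allowed general fourth moments and non-analytic $f$. For separable covariances, Bai, Li and Pan [2] treated Gaussian fourth moments, and Li, Yin and Zheng [14] treated general ones under a diagonality condition. Ren, Han, Yang and Chen [20] recently removed that condition. Hazarika and Paul [11, 12] studied the superposition model
$$S_n=\frac1nXX^*,\qquad X=\sum_{r=1}^KA_r^{1/2}Z_rB_r^{1/2}.\tag{1.1}$$
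Their CLT [12] assumes that the $A_r$ commute, that the $B_r$ commute, that all norms are bounded, that the fourth moments are Gaussian, and that $f$ is analytic. Deitmar [7] obtained first-order results without commutativity for a related model with bounded norms.

For data with independent columns, unbounded population covariances were studied by Yin [23] and by Liu, Hu, Bai and Song [15]. Regularly varying entries with infinite fourth moment were studied by Benaych-Georges and Maltsev [4] for Wigner matrices and by Malysheva [18] for sample covariance matrices.

In this paper we remove all five of the above assumptions of [12]. Our conditions **T1**–**T4** are of the kind used for the LSD. In particular, the scaling matrices on *both* sides may be unbounded, at any rate. This admits strong factors across variables together with long memory across observations, and to our knowledge it is new even for $K=1$. Examples show that neither of our two conditions on the scaling matrices can be dropped.

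The results have limits. Test functions are smooth and grow at most logarithmically. The centering is identified up to $o(1)$ only under a bound of fourth-moment type. We also do not treat indefinite $B_r$ or general values of $\mathbb Ez^2$, which [20] allows for $K=1$.

The main difficulty is that the usual expansions involve matrices such as $A_r^{1/2}(S_n-z)^{-1}A_r^{1/2}$, whose trivial norm bound is useless here. We rescale the linearization of $S_n$ to a matrix pencil with bounded coefficients. We then prove that the pencil has a bounded inverse outside an event of exponentially small probability, whatever the value of any one entry. The effect of an entry of any size can then be computed.

Section 2 states the results and reduces them to one lemma. Section 3 outlines its proof, and Section 4 collects the estimates. Section 5 treats the random part and Section 6 the bias. The estimates are proved in the appendices.

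## 2 Model and preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$, $N=p+n$, $\langle Y\rangle=n^{-1}\operatorname{tr}Y$ and $\operatorname{Re}Y=(Y+Y^*)/2$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Constants $c,C>0$ do not depend on $n$, which is always large.

The usual spectral parameter is written as $-t^2$, with $t\in\mathbb H=\{\operatorname{Re}t>0\}$. Put
$$\zeta=\frac{1-t}{1+t},\qquad\Lambda=\frac{1+|\zeta|}{1-|\zeta|},\qquad\text{so that}\quad\Lambda^{-1}\le\operatorname{Re}t\le|t|\le\Lambda .$$
We write $a\lesssim b$ if $|a|\le C\Lambda^kb$ for all $t\in\mathbb H$, with $C,k$ independent of $n$, $t$ and all indices. With two spectral arguments, $\Lambda$ is the larger of the two values.

The innovations are indexed by $e=(r,i,j)\in[K]\times[p]\times[n]$. We set $z_e=[Z_r]_{ij}$ and $w_e=z_e/\sqrt n$. The scaling matrices $A_r,B_r$ are non-random and positive semi-definite. We assume the following.

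- **T1.** $K$ is fixed and $p/n$ is bounded.
- **T2.** The $z_e$ are independent, $\mathbb Ez_e=0$, $\mathbb E|z_e|^2=1$, and the family $\{|z_e|^2\}_{n,e}$ is uniformly integrable. Either all $Z_r,A_r,B_r$ are real (put $\chi=1$), or $\mathbb Ez_e^2=0$ for all $e$ (put $\chi=0$).
- **T3.** For every $\epsilon>0$ there is $L$ such that, for large $n$, each $A_r$ and each $B_r$ has at most $\epsilon n$ eigenvalues above $L$.
- **T4.** There is $\tau\ge1$ with the following property. Call a matrix *rich* if at least $n/\tau$ of its eigenvalues are at least $1/\tau$. If $\|A_r\|>\tau$ then $B_r$ is rich, and if $\|B_r\|>\tau$ then $A_r$ is rich.

Conditions **T3** and **T4** hold when the norms are bounded. They also hold when $p/n$ has a positive limit and every $A_r$ and $B_r$ has an LSD other than $\delta_0$.

### 2.1 Finite sample solutions

For $t\in\mathbb H$ consider the system
$$P=\Big(t+\sum_rb_rA_r\Big)^{-1},\quad\widetilde P=\Big(t+\sum_ra_rB_r\Big)^{-1},\quad a_r=\langle A_rP\rangle,\quad b_r=\langle B_r\widetilde P\rangle.\tag{2.1}$$
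This is a matrix Dyson equation for $P\oplus\widetilde P$. It has exactly one solution with positive definite real part [13, Theorem 2.1]. The solution has the form $\int(t+\mathrm iy)^{-1}V(dy)$, where $V$ is a compactly supported positive matrix measure of mass $I$ [1, Proposition 2.1].

By uniqueness, $P(\bar t)=P(t)^*$, and $P$ is symmetric in the real case. The same holds for $\widetilde P$. Hence $V$ is even, and
$$\frac1p\operatorname{tr}P(t)=\int\frac{t}{x+t^2}\,dF_n^0(x)$$
defines a compactly supported probability measure $F_n^0$ on $[0,\infty)$. In the commuting case this is the measure $F^{c_n,H_n,G_n}$ of [12].

Define $K\times K$ matrices by
$$U_{rl}=\langle A_rP(t_1)A_lP(t_2)\rangle,\qquad W_{rl}=\langle B_r\widetilde P(t_1)B_l\widetilde P(t_2)\rangle .$$
By Lemma 4.1, $UW$ has spectral radius less than one. Put
$$\Theta_n(t_1,t_2)=-\log\det(I-UW)=\sum_{k\ge1}\frac{\operatorname{tr}(UW)^k}{k}.$$
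To each $e=(r,i,j)$ attach
$$m_e(t)=[A_r^{1/2}P(t)A_r^{1/2}]_{ii}\,[B_r^{1/2}\widetilde P(t)B_r^{1/2}]_{jj},$$
$$\rho_e^2=\Big[A_r^{1/2}\big(I+\textstyle\sum_lA_l\big)^{-1}A_r^{1/2}\Big]_{ii}\Big[B_r^{1/2}\big(I+\sum_lB_l\big)^{-1}B_r^{1/2}\Big]_{jj}\le1 .$$
The effective size of the entry $e$ is $\omega_e=\rho_e|w_e|$. We need two scales:
$$q_e=\mathbb E\min(\omega_e^4,1),\qquad s_n^2=1+\sum_eq_e,\qquad\tilde s_n^2=1+\sum_e\mathbb E\min(\omega_e^4,\omega_e^2).$$
They satisfy $s_n^2\le\tilde s_n^2\le1+n^{-2}\sum_e\mathbb E|z_e|^4$.

### 2.2 Test functions

Let $\mathcal F$ consist of the real functions
$$f(x)=a\log(1+x)+h\big(1/(1+x)\big),\qquad a\in\mathbb R,\quad h\in C^\infty[0,1].$$
It contains $C_c^\infty[0,\infty)$ and the functions $f_t(x)=\log(x+t^2)$, $t>0$. With $\theta=2\arctan\sqrt x$, each $f\in\mathcal F$ has an expansion
$$f(x)=\text{const}+\hat f_0\log(1+x)-2\sum_{l\ge1}\hat f_l\,\frac{\cos l\theta}{l},$$
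and $\|f\|_k:=\sum_l(1+l)^k|\hat f_l|$ is finite for every $k$. The coefficients of $f_t$ are $\zeta^l$.

For an analytic function $\phi(t)=\sum_l\phi_l\zeta^l$ that grows at most polynomially in $\Lambda$, define
$$\phi[f]=\sum_{l\ge0}\phi_l\hat f_l,\qquad\text{so that}\quad\phi[f_t]=\phi(t).$$
For a function of two arguments, $\phi[f,g]$ is defined one argument at a time. This pairing replaces the contour integrals of [12], which are not available for unbounded spectra.

We use the following extension principle, in the spirit of [22].

**(E)** *Let $\phi_n$ be analytic with values in $\mathbb C$ or in $L^2$, and let $\|\phi_n(t)\|\lesssim1$. Then $\|\phi_n[f]\|\le C\|f\|_k$ for some $k$. If also $\phi_n(t)\to0$ for each $t>0$, then $\phi_n[f]\to0$ for every $f\in\mathcal F$.*

The first claim is Cauchy's estimate for the $l$-th coefficient on $|\zeta|=1-1/(l+2)$. The second follows because the span of $\{f_t\}_{t>0}$ is dense for $\|\cdot\|_k$. Density holds by Hahn–Banach, since a polynomially bounded sequence whose generating function vanishes on $(-1,1)$ is zero. The same statements hold with two arguments.

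### 2.3 Main results

Define
$$\xi_n(f)=\operatorname{tr}f(S_n)-p\int f\,dF_n^0,\qquad\psi_e^f(y)=\big(\log(1+y\,m_e)\big)[f]\quad(y\ge0),$$
$$\Psi_n(f)=\sum_e\Big(\psi_e^f(|w_e|^2)-\frac{m_e[f]}{n}\Big),\qquad R_n(f)=\xi_n(f)-\Psi_n(f).$$
Thus $\Psi_n(f)$ is a sum of independent variables, one for each innovation.

We say that $Y_n$ is *asymptotically* $\mathcal N(\mu_n,v_n)$ if $v_n$ is bounded and $\mathbb E\exp(\mathrm ix(Y_n-\mu_n))-\exp(-x^2v_n/2)\to0$ for all real $x$. It is *asymptotically normal* if this holds for some $\mu_n,v_n$.

**Theorem 2.1.** *Assume **T1**–**T4**.*

1. *Suppose that $n^{-2}\sum_e\mathbb E|z_e|^4=O(1)$ and that $n^{-2}\sum_e\mathbb E|z_e|^4\mathbf 1_{\{|z_e|>\epsilon\sqrt n\}}\to0$ for every $\epsilon>0$. Put $\kappa_e=\mathbb E|z_e|^4-2-\chi$. For every $f\in\mathcal F$, $\xi_n(f)$ is asymptotically $\mathcal N(\mu_n[f],\sigma_n[f,f])$, where*
$$\mu_n(t)=-\frac\chi2\Theta_n(t,t)-\frac1{2n^2}\sum_e\kappa_em_e(t)^2,$$
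$$\sigma_n(t_1,t_2)=(1+\chi)\Theta_n(t_1,t_2)+\frac1{n^2}\sum_e\kappa_em_e(t_1)m_e(t_2).$$

2. *Suppose that $s_n=O(1)$. The following are equivalent:*
   - *$\xi_n(f)$ is asymptotically normal for every $f\in\mathcal F$;*
   - *$\log\det(I+S_n)$ is asymptotically normal;*
   - *$\max_e\omega_e\to0$ in probability.*

3. *Suppose that $s_n\to\infty$. For every bounded $f\in\mathcal F$, $(\xi_n(f)-\mathbb E\xi_n(f))/s_n$ is asymptotically $\mathcal N(0,s_n^{-2}\operatorname{Var}\Psi_n(f))$.*

By linearity in $f$, the corresponding joint statements for finitely many test functions also hold. Theorem 2.1 follows from a decomposition that also covers non-Gaussian limits. Put
$$\mu_n^0(t)=-\frac\chi2\Theta_n(t,t)+\frac{2+\chi}{2n^2}\sum_em_e(t)^2,$$
$$\sigma_n^0(t_1,t_2)=(1+\chi)\Big(\Theta_n(t_1,t_2)-\frac1{n^2}\sum_em_e(t_1)m_e(t_2)\Big).$$
These depend on the law of the innovations only through $\chi$.

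**Theorem 2.2.** *Assume **T1**–**T4**. There are non-random linear functionals $\nu_n$ on $\mathcal F$, with $\nu_n(f)=\mathbb ER_n(f)+o(1)$ for bounded $f$, such that the following hold for all $f,g\in\mathcal F$.*

1. *If $s_n\to\infty$, then $(R_n(f)-\nu_n(f))/s_n\to0$ in probability.*
2. *If $s_n=O(1)$, then*
$$\mathbb E\exp\big(\mathrm i(R_n(f)-\nu_n(f))+\mathrm i\Psi_n(g)\big)-\exp\big(-\tfrac12\sigma_n^0[f,f]\big)\,\mathbb E\exp(\mathrm i\Psi_n(g))\to0 .$$
3. *In all cases, $\nu_n(f)=\mu_n^0[f]+o(\tilde s_n^2)$.*

**Remark 2.3.** The setting of [12] falls under Theorem 2.1(1), with $\kappa_e=0$. There $UW$ converges to the matrix $cU_{2,2}W_2$ of [12] at $z_k=-t_k^2$, and by (E) the means and variances converge. Suppose, as in [12], that a fixed compact interval contains the support of $F_n^0$ and, with probability tending to one, the spectrum of $S_n$. A cutoff then extends the result to every $f$ that is smooth near that interval.

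### 2.4 Construction of the regularized process

Let $\delta=n^{-2}$ and
$$D=\Big(I+\sum_rA_r\Big)^{-1}\oplus\Big(I+\sum_rB_r\Big)^{-1},\qquad H=\frac1{\sqrt n}D^{1/2}\begin{pmatrix}0&X\\X^*&0\end{pmatrix}D^{1/2}.$$
Logarithms are principal. Define
$$L(t)=\operatorname{tr}\log(tD+\delta+\mathrm iH),\qquad L^0(t)=\log\det D+(n-p)\log t+p\int f_t\,dF_n^0 .$$
The Schur complement formula gives
$$\xi_n(f_t)=\operatorname{tr}\log(tD+\mathrm iH)-L^0(t).\tag{2.2}$$
The regularized version of $R_n(f_t)$ is therefore
$$R(t)=L(t)-L^0(t)-\sum_e\Big(\log\big(1+|w_e|^2m_e(t)\big)-\frac{m_e(t)}n\Big).$$

**Lemma 2.4.** *Assume **T1**–**T4**.*

*(a) $R_n(f)-R[f]\to0$ in probability, and in $L^1$ if $f$ is bounded.*

*(b) $\operatorname{Var}R(t)\lesssim s_n^2$. For fixed $t>0$, $\operatorname{Var}R(t)=O(1)+o(s_n^2)$.*

*(c) If $s_n=O(1)$, then Theorem 2.2(2) holds for $f$ in the span of $\{f_t\}_{t>0}$, with $R[f]-\mathbb ER[f]$ in place of $R_n(f)-\nu_n(f)$.*

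*(d) $\mathbb ER(t)-\mu_n^0(t)\lesssim\tilde s_n^2$. For fixed $t>0$, this difference is $o(\tilde s_n^2)$.*

### 2.5 Proofs of Theorems 2.1 and 2.2

*Proof of Theorem 2.2.* Take $\nu_n(f)=\mathbb ER[f]$. By (a) we may replace $R_n(f)$ by $R[f]$. Parts 1 and 3 follow from (b), (d) and (E).

For part 2, (b) and (E) give $\operatorname{Var}R[f]\le C\|f\|_k^2$. Also $\sigma_n^0\lesssim1$ by Lemma 4.1. Both terms in part 2 are thus continuous in $f$, uniformly in $n$, and (c) extends by density. ∎

*Proof of Theorem 2.1.* Unless it vanishes, $m_e(t)$ is a product of two numbers with positive real part. Hence $\log(1+ym_e(t))$ is analytic, with imaginary part in $(-\pi,\pi)$. By (A1) of Appendix A it differs from its value at $t=1$ by at most $2\pi\Lambda$. Lemma 4.1 gives $|m_e|\le C\Lambda^2\rho_e^2$.

Use Taylor's formula when $\rho_e^2y\le c\Lambda^{-2}$, and bound each term separately otherwise. For all $y\ge0$ this gives
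$$\log(1+ym_e)+\sum_{l=1}^j\frac{(-ym_e)^l}{l}\lesssim(\rho_e^2y)^{j+1},\qquad j=0,1,2.\tag{2.3}$$
By (E),
$$|\psi_e^f(y)|\le C\rho_e^2y,\qquad\text{and}\quad|\psi_e^f(y)|\le C\ \text{ if $f$ is bounded},\tag{2.4}$$
$$|\psi_e^f(y)-ym_e[f]|\le C\min(y,y^2),\qquad\big|\psi_e^f(y)-ym_e[f]+\tfrac12y^2m_e^2[f]\big|\le C\min(y^2,y^3).\tag{2.5}$$

*Part 1.* The hypotheses give $\tilde s_n=O(1)$ and $\sum_e\mathbb E|w_e|^4\min(|w_e|,1)\to0$. By (2.5),
$$\Psi_n(f)=\frac1n\sum_e(|z_e|^2-1)m_e[f]-\frac1{2n^2}\sum_e\mathbb E|z_e|^4\,m_e^2[f]+o_P(1).$$
The first sum satisfies Lindeberg's condition. Apply Theorem 2.2(2) with $g=f$, together with Theorem 2.2(3), and add the means and the variances.

*Part 2.* Suppose that $\max_e\omega_e\to0$ in probability. We may then truncate the summands of $\Psi_n(f)$ at $\omega_e\le\epsilon_n$ for some $\epsilon_n\to0$. By (2.4), the truncated summands are uniformly small and have total variance $O(s_n^2)$. So $\Psi_n(f)$ is asymptotically normal, and so is $\xi_n(f)$ by Theorem 2.2(2).

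Conversely, suppose that $\xi_n(f_1)$ is asymptotically normal. By Theorem 2.2(2), every subsequence has a further subsequence along which $\sum_e\log(1+|w_e|^2m_e(1))$, suitably shifted, has a possibly degenerate normal limit. The summands are independent and infinitesimal. By the classical criterion [9, §§25–26], their maximum tends to zero in probability. Finally, $m_e(1)\ge c\rho_e^2$ by Lemma 4.1.

*Part 3.* By (2.4), the summands of $\Psi_n(f)/s_n$ are $O(1/s_n)$ and have bounded total variance. Apply Lindeberg's theorem and Theorem 2.2(1). ∎

### 2.6 Applications

**Factors and long memory.** Let $p\asymp n$ and $A_r=\Sigma_r+F_rF_r^*$. Here $cI\le\Sigma_r\le CI$, while $F_r$ has rank $o(n)$ and arbitrary norm. Let $B_r$ be the Toeplitz matrix of any fixed, nonzero, integrable spectral density $\varphi_r$.

Then $\langle B_r\rangle$ is bounded. Moreover $B_r$ dominates the Toeplitz matrix of $\min(\varphi_r,1)$, which has bounded norm and trace of order $n$. Hence **T3** and **T4** hold.

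**Identically distributed innovations.** Suppose that all $A_r,B_r$ are rich, and that the entries of each $Z_r$ are i.i.d. with a fixed law. If all fourth moments are finite, Theorem 2.1(1) applies. Otherwise $s_n\to\infty$, because by (F2) below $\rho_e\ge c$ for a positive fraction of the entries of each $Z_r$. Theorem 2.1(3) then applies. So for bounded $f$, a CLT holds for every such law with finite variance.

For instance, let $\mathbb P(|z_e|>x)\asymp x^{-a}$ with $2<a<4$. Then $s_n^2\asymp n^{2-a/2}$. The Gaussian law is non-degenerate whenever $\int xf'\,dF_n^0$ stays away from zero. To see this, note that (2.1) gives
$$\frac1{n^2}\sum_em_e[f]=\frac pn\int xf'(x)\,dF_n^0(x)$$
for $f=f_t$, and hence for all $f$ by density. So $|m_e[f]|\ge c$ for a positive fraction of $e$. By (2.5), $\operatorname{Var}\Psi_n(f)\ge cs_n^2$.

**Neither T3 nor T4 can be dropped.** Take $K=1$, $p=n$ and complex Gaussian innovations.

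If $A_1=\operatorname{diag}(n,1,\dots,1)$ and $B_1=\operatorname{diag}(1,0,\dots,0)$, only **T4** fails. The nonzero eigenvalue of $S_n$ is $|z_{111}|^2+1+o_P(1)$, so the CLT fails.

If $A_1=n^2I$ and $B_1=I$, only **T3** fails. The smallest eigenvalue of $S_n$ is then standard exponential [8]. For $\mathbf 1_{[0,1]}\le f\le\mathbf 1_{[0,2]}$, both $\{\operatorname{tr}f(S_n)=0\}$ and $\{\operatorname{tr}f(S_n)\ge1\}$ have probability bounded below. Again the CLT fails.

## 3 Proof Sketch

The proof of Lemma 2.4 has four steps.

1. The matrix $D$ is small only on a subspace of small dimension. A vector nearly annihilated by $D+\mathrm iH$ must therefore be compressible, in the sense of Rudelson and Vershynin [21], in an eigenbasis of $D$. We exclude such vectors by random rounding, an idea taken from Livshyts [16]. This needs no bound on $\|H\|$.

2. For Gaussian innovations we use integration by parts and the Poincaré inequality, as in [10]. Lindeberg replacement transfers the first-order results to general innovations.

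3. One entry changes $L(t)$ by the logarithm of a $2\times2$ determinant. After subtracting $\log(1+|w_e|^2m_e)$, only a term linear in $w_e$ matters.

4. We derive a differential equation for the characteristic function, as in [17]. Integration by parts is replaced by a resampling identity of the kind used by Chatterjee [6]. The bias is found by comparison with the Gaussian case.

## 4 Essential Quantities and Results

Index the $2K$ scaling matrices by $\alpha\in\{1,\dots,K,\bar1,\dots,\bar K\}$, with $\bar{\bar r}=r$. Put
$$T_r=D^{1/2}(A_r\oplus0)D^{1/2},\qquad T_{\bar r}=D^{1/2}(0\oplus B_r)D^{1/2},$$
so that $D+\sum_\alpha T_\alpha=I$. Call $\alpha$ rich if its scaling matrix is rich. We use **T3** and **T4** only through three facts.

- **(F1)** For every $\epsilon>0$ there is $d>0$ such that at most $\epsilon n$ eigenvalues of $D$ are below $d$.
- **(F2)** There is $c_0>0$ such that, for rich $\alpha$, at least $c_0n$ eigenvalues of $T_\alpha$ are at least $c_0$.
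- **(F3)** If $\alpha$ is not rich, then $T_{\bar\alpha}\le\tau D$. Hence $I\le(1+2K\tau)D+\sum_{\alpha\text{ rich}}T_{\bar\alpha}$.

Fact (F1) follows from **T3** and Weyl's inequalities. Fact (F2) follows from (F1) with $\epsilon=1/(2\tau)$ and the min-max principle. Fact (F3) follows directly from **T4**.

Let $u_{ri}=D^{1/2}([A_r^{1/2}]_{\cdot i}\oplus0)$ and $v_{rj}=D^{1/2}(0\oplus[B_r^{1/2}]_{\cdot j})$. For $e=(r,i,j)$ write $u_e=u_{ri}$ and $v_e=v_{rj}$. These vectors have norm at most one, $\rho_e=\|u_e\|\|v_e\|$, and
$$\sum_iu_{ri}u_{ri}^*=T_r,\qquad\sum_jv_{rj}v_{rj}^*=T_{\bar r},\qquad H=\sum_eH_e,\quad H_e=w_eu_ev_e^*+\bar w_ev_eu_e^* .$$
Put
$$M=D^{-1/2}(P\oplus\widetilde P)D^{-1/2},\qquad\mathcal S[Y]=\sum_\alpha\langle T_\alpha Y\rangle T_{\bar\alpha},\qquad\mathcal K_{\alpha\beta}=\langle T_\alpha M(t_1)T_{\bar\beta}M(t_2)\rangle .$$
Then
$$M^{-1}=tD+\mathcal S[M],\qquad m_e=(u_e^*Mu_e)(v_e^*Mv_e),\qquad\mathcal K=\begin{pmatrix}0&U\\W&0\end{pmatrix}.$$

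**Lemma 4.1.** *We have $\|M(t)\|+\|M(t)^{-1}\|\le C\Lambda$. In particular $m_e(t)\asymp\rho_e^2$ for fixed $t>0$. The spectral radius of $\mathcal K$ is less than one, and $\|(I+\vartheta\mathcal K)^{-1}\|\lesssim1$ for $\vartheta\in[0,1]$. Consequently*
$$\Theta_n=-\int_0^1\operatorname{tr}(I+\vartheta\mathcal K)^{-1}\mathcal K\,d\vartheta\lesssim1.\tag{4.1}$$

For $\lambda\in[0,1]$ define
$$G_\lambda(t)=\big(\lambda tD+(1-\lambda)M^{-1}+\delta+\mathrm i\sqrt\lambda H\big)^{-1},\qquad G=G_1 .$$
Let $\Pi_e$ be the orthogonal projection onto $\{u_e,v_e\}^\perp$. Note that $\Pi_eH$ does not involve $w_e$.

**Lemma 4.2.** *For each $e$ there is an event $\Omega_e$, determined by the innovations other than $z_e$, with $\mathbb P(\Omega_e^c)\le C\exp(-cn)$, on which*
$$\|x\|\le C\big(\|D^{1/2}x\|+\|\Pi_eHx\|\big)\qquad\text{for all }x\in\mathbb C^N.\tag{4.2}$$
*On $\Omega_e$ we have $\|G_\lambda(t)\|\le C\Lambda$ for all $t$, all $\lambda$ and all values of $w_e$. This remains true if $\delta$ is replaced by any number in $[0,\delta]$.*

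*Proof of Lemma 2.4(a).* By (2.2), $R[f]-R_n(f)=\phi[f]$, where
$$\phi(t)=L(t)-\operatorname{tr}\log(tD+\mathrm iH)=\int_0^\delta\operatorname{tr}(tD+s+\mathrm iH)^{-1}ds .$$
On $\Omega_e$ we have $\phi\lesssim1/n$, so $\phi[f]=O(1/n)$. In every case $|\operatorname{Im}\phi|\le\pi N$, so $\phi(t)-\phi(1)\lesssim n$ by (A1). For bounded $f$ we have $\hat f_0=0$, and hence $\phi[f]=O(n)$ on $\Omega_e^c$. ∎

**Conventions.** Always $\|G_\lambda\|\le1/\delta=n^2$. The pointwise estimates below are stated on $\Omega_e$, and on $\Omega_e^c$ they hold with an extra factor $n^C$. As $\Omega_e$ is independent of $w_e$, the contribution of $\Omega_e^c$ to each expectation is exponentially small, and we omit it.

The constants and rates in Lemmas 4.2–4.5 depend on the law of the innovations only through the modulus of uniform integrability. In particular,
$$\max_e\mathbb E|w_e|^2\min(|w_e|,1)=o(1/n).\tag{4.3}$$

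Given a second array $w'$ of innovations, a prime denotes evaluation at $w'$. Put
$$\mathcal V_{\alpha\beta}=\langle T_\alpha G_\lambda(t_1)T_{\bar\beta}G'_\lambda(t_2)\rangle .$$

**Lemma 4.3.** *Let the innovations be Gaussian. Let $w'=\vartheta w+\sqrt{1-\vartheta^2}\,w''$, where $w''$ is an independent copy of $w$. Uniformly in $\lambda,\vartheta\in[0,1]$,*
$$\|\mathbb EG_\lambda-M\|\lesssim\frac1n,\qquad\mathbb E|\langle T_\alpha(G_\lambda-M)\rangle|^2\lesssim\frac1{n^2},\qquad\|\mathbb E\mathcal V-(I+\lambda\vartheta\mathcal K)^{-1}\mathcal K\|\lesssim\frac1n .$$

A superscript $e$ means that $w_e$ is set to zero. Define
$$\gamma_e=\mathrm iv_e^*G^eu_e,\quad\tilde\gamma_e=\mathrm iu_e^*G^ev_e,\quad\Gamma_e=|\gamma_e|+|\tilde\gamma_e|,\quad\pi_e=(u_e^*G^eu_e)(v_e^*G^ev_e).$$
For $t>0$ we have $G^*=\Sigma G\Sigma$ with $\Sigma=I_p\oplus(-I_n)$. Hence $R(t)$ is real, $\tilde\gamma_e=\bar\gamma_e$ and $\pi_e\ge0$. In the real case $G$ is symmetric, so $\gamma_e$ is then real.

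**Lemma 4.4.** *We have $\sum_e\mathbb E\Gamma_e^2\lesssim n$. For fixed $t,t_1,t_2>0$ the following hold.*

1. *$\mathbb E|x^*(G-M)y|^2\to0$, uniformly over non-random unit vectors $x,y$.*
2. *$\sum_e\mathbb E|\mathrm iv_e^*Gu_e-\gamma_e-\bar w_em_e|^2=o(n)$.*
3. *$\mathbb E|\sum_ek_e\gamma_e|^2\le o(n)\sum_e|k_e|^2$, uniformly over non-random $(k_e)$.*
4. *Let $w'$ be obtained from $w$ by independently keeping each entry with probability $\vartheta$ and resampling it otherwise. For $\lambda=1$, $\mathcal V-(I+\vartheta\mathcal K)^{-1}\mathcal K\to0$ in $L^2$, uniformly in $\vartheta$.*

Since $H_e$ has rank at most two, we have $R-R^e=r_e(w_e)$, where
$$r_e(w)=\log\big((1+w\gamma_e)(1+\bar w\tilde\gamma_e)+|w|^2\pi_e\big)-\log(1+|w|^2m_e).\tag{4.4}$$
The first logarithm is continued from $w=0$. The linear part of $r_e$ is $\ell_e(w)=w\gamma_e+\bar w\tilde\gamma_e$.

**Lemma 4.5.** *There are variables $\epsilon_e\ge0$ and quadratic forms $Q_e$ in $(w,\bar w)$, both independent of $w_e$, such that for all $w$, with $\omega=\rho_e|w|$,*
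$$r_e-\ell_e\mathbf 1_{\{\omega\le1\}}\lesssim\epsilon_e\min(\omega^2,1),\tag{4.5}$$
$$r_e-\ell_e-Q_e+|w|^2m_e\ell_e\mathbf 1_{\{\omega\le1\}}\lesssim\epsilon_e\big(\Gamma_e|w|\min(\omega^2,1)+\min(\omega^4,\omega^2)\big).\tag{4.6}$$
*Moreover $\mathbb E\epsilon_e^4\lesssim1$, and $\max_e\mathbb E\epsilon_e^2\to0$ for fixed $t>0$.*

## 5 Finite Dimensional Convergence of $R$

### 5.1 Variance bounds

Lemma 4.4 and (4.5) give $\sum_e\mathbb E|\ell_e(w_e)|^2\lesssim1$ and
$$\sum_e\mathbb E|r_e(w_e)-\ell_e(w_e)|^2\lesssim\sum_eq_e\,\mathbb E\epsilon_e^2+\sum_e\mathbb E\Gamma_e^2\;\mathbb E|w_e|^2\mathbf 1_{\{|w_e|>1\}}.\tag{5.1}$$
The right side is $\lesssim s_n^2$. For fixed $t>0$ it is $o(s_n^2)$. Lemma 2.4(b) now follows from the Efron–Stein inequality (A2).

### 5.2 Deriving the covariance function

We prove Lemma 2.4(c). Let $s_n=O(1)$, $f=\sum_kc_kf_{t_k}$ and $Y=R[f]-\mathbb ER[f]$. For $x\in[0,1]$ put
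$$\Phi=\exp(\mathrm ixY+\mathrm i\Psi_n(g)),\qquad\varphi(x)=\mathbb E\Phi .$$
It suffices to show that, uniformly in $x$,
$$\frac{d\varphi}{dx}=-x\,\sigma_n^0[f,f]\,\varphi(x)+o(1).\tag{5.2}$$

In this subsection $r_e,\ell_e,\gamma_e$ stand for the corresponding linear combinations over the $t_k$, and $\psi_e=\psi_e^g(|w_e|^2)$. Thus $\ell_e=2\operatorname{Re}(w_e\gamma_e)$ and $\Phi=\Phi^e\exp(\mathrm ixr_e+\mathrm i\psi_e)$. By Lemma 4.2, the derivatives of $L(t_k)$ in $w_e$ are bounded, so $|r_e|\le C|w_e|$. Together with (2.4), this gives
$$|\Phi-\Phi^e|\le C\min(|w_e|,1).\tag{5.3}$$

Let $\mathsf D_e$ subtract the expectation over $w_e$. By (A3),
$$\frac{d\varphi}{dx}=\mathrm i\,\mathbb EY\Phi=\mathrm i\int_0^1\sum_e\mathbb E\big[(\mathsf D_eY)(w)\,(\mathsf D_e\Phi)(w^{\vartheta,e})\big]d\vartheta .\tag{5.4}$$
We have the elementary bound
$$|\exp(\mathrm ixr_e+\mathrm i\psi_e)-\mathrm ix\ell_e-\exp(\mathrm i\psi_e)|\le|r_e-\ell_e|+C|\gamma_e||w_e|\min(|w_e|,1).$$
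By (5.1) and (4.3), we may therefore replace $\mathsf D_eY$ by $\ell_e$, and $\mathsf D_e\Phi$ by $\Phi^e(\mathrm ix\ell_e+\mathsf D_e\exp(\mathrm i\psi_e))$. The squared $L^2$ norms of the errors sum to $o(1)$. Those of the main terms sum to $O(1)$, because $\mathbb E|\exp(\mathrm i\psi_e)-1|^2\le Cq_e$.

Now integrate over $w_e$. With $w'$ as in Lemma 4.4(4), the sum in (5.4) equals $\mathcal I_1+\mathrm ix(1+\chi)\mathcal I_2+o(1)$, where
$$\mathcal I_1=\sum_e\mathbb E\,\Phi'^e\big(k_e\gamma_e+\tilde k_e\bar\gamma_e\big),\qquad\mathcal I_2=\frac2n\sum_e\mathbb E\,\Phi'^e\operatorname{Re}\big(\gamma_e\overline{\gamma_e'}\big).$$
Here $k_e=\mathbb Ew_e(\exp(\mathrm i\psi_e)-1)$, and $\tilde k_e$ is the same with $\bar w_e$ in place of $w_e$.

**The term $\mathcal I_1$.** We have $|k_e|^2+|\tilde k_e|^2\le Cq_e/n$. By (5.3) and Cauchy–Schwarz, replacing $\Phi'^e$ by $\Phi'$ costs $O(n^{-1/2})$. Since $|\Phi'|=1$, Lemma 4.4(3) gives $\mathcal I_1=o(1)$.

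**The term $\mathcal I_2$.** By bilinearity it is enough to treat $\gamma_e=\gamma_e(t_1)$ and $\gamma_e'=\gamma_e'(t_2)$. Put
$$y_e=\gamma_e+\bar w_em_e(t_1),\qquad y_e'=\gamma_e'+\bar w_e'm_e(t_2).$$
The pair $(w_e,w_e')$ is independent of $(\Phi'^e,\gamma_e,\gamma_e')$, and $\mathbb E\bar w_ew_e'=\vartheta/n$. Hence
$$\mathbb E\,\Phi'^e\operatorname{Re}\big(\gamma_e\overline{\gamma_e'}\big)=\mathbb E\,\Phi'^e\Big(\operatorname{Re}\big(y_e\overline{y_e'}\big)-\frac\vartheta nm_e(t_1)m_e(t_2)\Big).$$

We have $\sum_e\mathbb E|y_e|^2=O(n)$. By (5.3) and (4.3), $\sum_e\mathbb E|(\Phi'-\Phi'^e)y_e'|^2=o(n)$. So we may replace $\Phi'^e$ by $\Phi'$ at a cost $o(1)$ in $\mathcal I_2$. By Lemma 4.4(2) we may then replace $y_e$ and $y_e'$ by $\mathrm iv_e^*G(t_1)u_e$ and $\mathrm iv_e^*G'(t_2)u_e$.

Since $\overline{\mathrm iv_e^*Gu_e}=\mathrm iu_e^*Gv_e$, summation over $e$ gives
$$\frac2n\sum_e\operatorname{Re}\Big(\mathrm iv_e^*G(t_1)u_e\cdot\overline{\mathrm iv_e^*G'(t_2)u_e}\Big)=-\operatorname{tr}\mathcal V .$$
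By Lemma 4.4(4),
$$\mathcal I_2=\varphi(x)\Big(-\operatorname{tr}(I+\vartheta\mathcal K)^{-1}\mathcal K-\frac{2\vartheta}{n^2}\sum_em_e(t_1)m_e(t_2)\Big)+o(1).$$
All errors are uniform in $x$ and $\vartheta$. Integrating over $\vartheta$ and using (4.1) proves (5.2). ∎

## 6 Deterministic/Bias Part

This section proves Lemma 2.4(d).

### 6.1 Gaussian innovations

We first claim that
$$L^0(t)=\operatorname{tr}\log M^{-1}-\tfrac12\operatorname{tr}M\mathcal S[M].\tag{6.1}$$
The map $\mathcal S$ is symmetric for the trace form, so the derivative of the right side is $\operatorname{tr}MD=\operatorname{tr}P+\operatorname{tr}\widetilde P$. By (2.1), $p-t\operatorname{tr}P=n\sum_ra_rb_r=n-t\operatorname{tr}\widetilde P$. The derivative is therefore $2\operatorname{tr}P+(n-p)/t$, which is also that of $L^0$. For fixed $n$, both sides equal $\log\det D+N\log t+o(1)$ as $t\to+\infty$. This proves (6.1).

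Put $\mathcal L(\lambda)=\mathbb E\operatorname{tr}\log G_\lambda^{-1}$. Then $\mathcal L(1)=\mathbb EL(t)$ and $\mathcal L(0)-\operatorname{tr}\log M^{-1}\lesssim n\delta$. Gaussian integration by parts, in the form (D.1), gives
$$\frac{d\mathcal L}{d\lambda}=-\mathbb E\operatorname{tr}G_\lambda\mathcal S[M]+\frac12\mathbb E\operatorname{tr}G_\lambda\mathcal S[G_\lambda]+\frac\chi2\mathbb E\operatorname{tr}\mathcal V .$$
Here $\mathcal V$ is taken with $w'=w$ and $t_1=t_2=t$. We used $G_\lambda^\top=G_\lambda$ in the real case. The first two terms add up to
$$-\frac12\operatorname{tr}M\mathcal S[M]+\frac n2\sum_\alpha\mathbb E\langle T_\alpha(G_\lambda-M)\rangle\langle T_{\bar\alpha}(G_\lambda-M)\rangle .$$
Lemma 4.3, (4.1) and (6.1) now give $\mathbb EL(t)-L^0(t)+\frac\chi2\Theta_n(t,t)\lesssim1/n$. Using (2.3) and $\mathbb E|z_e|^4=2+\chi$, we conclude that
$$\mathbb ER(t)-\mu_n^0(t)\lesssim1/n\qquad\text{for Gaussian innovations.}\tag{6.2}$$

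### 6.2 General innovations

Apply the replacement identity (A4) to $R(t)$. Under any mixture of the given and the Gaussian laws, we must bound
$$\sum_e\mathbb E\big[r_e(w_e)-r_e(w_e^{\rm G})\big].$$
Here $w_e$ has the given law and $w_e^{\rm G}$ is Gaussian. The other entries follow the mixture, which satisfies **T2** uniformly.

Insert (4.6). The terms $\ell_e$ and $Q_e$ cancel, since the first two moments agree. By Cauchy–Schwarz, the remainders contribute
$$\lesssim\max_e\|\epsilon_e\|_{L^2}\Big(\sum_e\|\Gamma_e\|_{L^2}\sqrt{\frac{q_e+n^{-2}}n}+\tilde s_n^2\Big)\lesssim\tilde s_n^2\max_e\|\epsilon_e\|_{L^2}.$$

The cubic term has mean zero for $w_e^{\rm G}$. For $w_e$ it contributes $-\mathbb E\sum_e(k_e\gamma_e+\tilde k_e\tilde\gamma_e)$, where now
$$k_e=m_e\,\mathbb Ew_e|w_e|^2\mathbf 1_{\{\omega_e\le1\}}\lesssim\sqrt{q_e/n},$$
and $\tilde k_e$ is the same with $\bar w_e$. This contribution is $\lesssim s_n$ by Cauchy–Schwarz. For fixed $t>0$ it is $o(s_n)$ by Lemma 4.4(3).

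Together with Lemma 4.5 and (6.2), these bounds prove Lemma 2.4(d). ∎

## References

[1] O. Ajanki, L. Erdős, T. Krüger. Stability of the matrix Dyson equation and random matrices with correlations. *Probab. Theory Related Fields* 173 (2019).

[2] Z. Bai, H. Li, G. Pan. Central limit theorem for linear spectral statistics of large dimensional separable sample covariance matrices. *Bernoulli* 25 (2019).

[3] Z. Bai, J. W. Silverstein. CLT for linear spectral statistics of large-dimensional sample covariance matrices. *Ann. Probab.* 32 (2004).

[4] F. Benaych-Georges, A. Maltsev. Fluctuations of linear statistics of half-heavy-tailed random matrices. arXiv:1410.5624.

[5] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities.* Oxford University Press, 2013.

[6] S. Chatterjee. A new method of normal approximation. *Ann. Probab.* 36 (2008).

[7] B. Deitmar. Spectral approximation for the separable covariance mixture model. arXiv:2604.18181.

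[8] A. Edelman. Eigenvalues and condition numbers of random matrices. *SIAM J. Matrix Anal. Appl.* 9 (1988).

[9] B. V. Gnedenko, A. N. Kolmogorov. *Limit Distributions for Sums of Independent Random Variables.* Addison-Wesley, 1954.

[10] W. Hachem, O. Khorunzhiy, P. Loubaton, J. Najim, L. Pastur. A new approach for mutual information analysis of large dimensional multi-antenna channels. *IEEE Trans. Inform. Theory* 54 (2008).

[11] J. Hazarika, D. Paul. LSD of sample covariances of superposition of matrices with separable covariance structure. arXiv:2507.18505.

[12] J. Hazarika, D. Paul. CLT for linear spectral statistics of sample covariances of superimposition of separable covariance components. arXiv:2611.34323.

[13] J. W. Helton, R. Rashidi Far, R. Speicher. Operator-valued semicircular elements: solving a quadratic matrix equation with positivity constraints. *Int. Math. Res. Not.* (2007).

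[14] H. Li, Y. Yin, S. Zheng. Central limit theorem for linear spectral statistics of general separable sample covariance matrices with applications. *J. Statist. Plann. Inference* 211 (2021).

[15] Z. Liu, J. Hu, Z. Bai, H. Song. A CLT for the LSS of large dimensional sample covariance matrices with diverging spikes. arXiv:2212.05896.

[16] G. V. Livshyts. The smallest singular value of heavy-tailed not necessarily i.i.d. random matrices via random rounding. arXiv:1811.07038.

[17] A. Lytova, L. Pastur. Central limit theorem for linear eigenvalue statistics of random matrices with independent entries. *Ann. Probab.* 37 (2009).

[18] S. Malysheva. Central limit theorem for traces of the resolvents of half-heavy tailed sample covariance matrices. arXiv:2307.10848.

[19] J. Najim, J. Yao. Gaussian fluctuations for linear spectral statistics of large random covariance matrices. *Ann. Appl. Probab.* 26 (2016).

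[20] J. Ren, X. Han, Q. Yang, Y. Chen. Central limit theorem for linear spectral statistics of high-dimensional separable covariance matrices under general conditions. arXiv:2612.01336.

[21] M. Rudelson, R. Vershynin. The Littlewood–Offord problem and invertibility of random matrices. *Adv. Math.* 218 (2008).

[22] M. Shcherbina. Central limit theorem for linear eigenvalue statistics of the Wigner and sample covariance random matrices. arXiv:1101.3249.

[23] Y. Yin. Spectral statistics of high dimensional sample covariance matrix with unbounded population spectral norm. arXiv:2104.03417.

## A A Few Established Results

**(A1) Herglotz bounds.** If $\phi$ is analytic on $\mathbb H$ and $\operatorname{Re}\phi\ge0$, the Herglotz representation gives $|\phi(t)-\phi(1)|\le(\Lambda-1)\operatorname{Re}\phi(1)$. Two consequences are used.

- For matrix-valued $\phi$ with $\operatorname{Re}\phi\ge0$, we have $\|\phi(t)\|\le2\Lambda\|\phi(1)\|$.
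- For scalar $\phi$ with $|\operatorname{Im}\phi|\le b$, we have $|\phi(t)-\phi(1)|\le2b\Lambda$.

**(A2) Concentration** [5]. The Efron–Stein inequality states that $\operatorname{Var}F\le\sum_e\mathbb E|F-F^e|^2$ for a function of independent variables. For standard Gaussian variables, $\operatorname{Var}F\le\mathbb E\|\nabla F\|^2$. By Talagrand's inequality, a convex $L$-Lipschitz function of independent signs deviates from its median by more than $s$ with probability at most $4\exp(-cs^2/L^2)$.

**(A3) Covariance identity.** Let $w^{\vartheta,e}$ agree with $w$ at $e$, and elsewhere with the array $w'$ of Lemma 4.4(4). For $F,\Phi\in L^2$ with $\mathbb EF=0$,
$$\mathbb EF\Phi=\int_0^1\sum_e\mathbb E\big[(\mathsf D_eF)(w)(\mathsf D_e\Phi)(w^{\vartheta,e})\big]d\vartheta .$$
Indeed, in terms of the Hoeffding decompositions, the integrand is $\sum_{J\neq\emptyset}|J|\vartheta^{|J|-1}\mathbb EF_J\Phi_J$.

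**(A4) Replacement identity.** Let $\mathbb E_h$ be the expectation under $\bigotimes_e(h\mu_e^1+(1-h)\mu_e^0)$. Differentiating this polynomial in $h$ gives
$$\mathbb E_1F-\mathbb E_0F=\int_0^1\sum_e\mathbb E_h\int F\,(\mu_e^1-\mu_e^0)(dw_e)\,dh .$$

## B Results related to the stability operator

*Proof of Lemma 4.1.*

**Bounds on $M$.** Let $g_\alpha=\langle T_\alpha M\rangle$. First take $t=1$, and put $g_*=\max(1,\max_\alpha g_\alpha)$. Then $M^{-1}\le g_*I$. By (F2), $g_\alpha\ge c_0^2/g_*$ for rich $\alpha$. By (F3),
$$M^{-1}\ge\tfrac12D+\frac{c_1}{g_*}I,\qquad c_1=\min\Big(c_0^2,\frac1{2+4K\tau}\Big).$$
Apply (F1) with $\epsilon=c_1/2$. This gives
$$g_\alpha\le\langle M\rangle\le\frac{2N}{nd}+\frac{g_*}2 .$$
Hence $g_*\le C$ and $cI\le M(1)\le CI$. Both $M(t)$ and $M(t)^{-1}$ have positive real part, so (A1) gives the bounds for all $t$.

**Stability.** We use a positive test vector and Cauchy–Schwarz, as in [12]. The test vector is modified so that the bound is uniform.

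Let $\eta=\operatorname{Re}t$, $x_\alpha=\operatorname{Re}g_\alpha$ and $d_\alpha=\langle T_\alpha MDM^*\rangle$. The matrix $\mathcal K^+(t)=\mathcal K(t,\bar t)$ has non-negative entries. The identity $\operatorname{Re}M=M(\operatorname{Re}M^{-1})M^*$ gives
$$x_\alpha=\eta d_\alpha+(\mathcal K^+x)_\alpha .$$
If $\alpha$ is rich, at least $c_0n$ eigenvalues of $M^*T_\alpha M$ are at least $c\Lambda^{-2}$. By (F1) with $\epsilon=c_0/2$, it follows that $d_\alpha\ge c\Lambda^{-2}$. If $\beta$ is not rich, then $\mathcal K^+_{\alpha\beta}\le\tau d_\alpha$ by (F3).

Define $y_\alpha=x_\alpha+\frac\eta{4K\tau}\mathbf 1_{\{\alpha\text{ not rich}\}}$. Then
$$(y-\mathcal K^+y)_\alpha\ge\frac{\eta d_\alpha}2+\frac\eta{4K\tau}\mathbf 1_{\{\alpha\text{ not rich}\}}\ge c\Lambda^{-3}.$$
Thus $c\Lambda^{-3}\le y_\alpha\le C\Lambda$ and $\mathcal K^+y\le(1-c\Lambda^{-4})y$.

By Cauchy–Schwarz, $|\mathcal K_{\alpha\beta}(t_1,t_2)|^2\le\mathcal K^+_{\alpha\beta}(t_1)\mathcal K^+_{\alpha\beta}(\bar t_2)$. The vector $\tilde y_\alpha=(y_\alpha(t_1)y_\alpha(\bar t_2))^{1/2}$ therefore satisfies
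$$\sum_\beta|\mathcal K_{\alpha\beta}|\tilde y_\beta\le(1-c\Lambda^{-4})\tilde y_\alpha .$$
The Neumann series gives $\|(I+\vartheta\mathcal K)^{-1}\|\le C\Lambda^8$. Integrating the series term by term gives (4.1). ∎

## C Invertibility of the pencil

*Proof of Lemma 4.2.* Let $\epsilon>0$ be small. Let $\mathcal J$ be the family of all collections of at most $\epsilon n+2$ of the $KN$ vectors $u_{ri},v_{rj}$. For $J\in\mathcal J$ let $\Pi_J$ be the orthogonal projection onto $J^\perp$. It is block diagonal with respect to $\mathbb C^p\oplus\mathbb C^n$.

**Step 1: one vector.** We claim that there is $c_2>0$, independent of $\epsilon$, with the following property. If $J\in\mathcal J$, and $x$ is non-random with $x^*T_{\bar\alpha}x\ge1/(16K)$ for some rich $\alpha$, then
$$\mathbb P(\|\Pi_JHx\|\le c_2)\le C\exp(-c_2n).\tag{C.1}$$

Take $\alpha=r$; the case $\alpha=\bar r$ is symmetric. Let $a^2=x^*T_{\bar r}x=\sum_j|v_{rj}^*x|^2$. The $\mathbb C^p$-component of $\Pi_JHx$ is
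$$\frac a{\sqrt n}\sum_iY_i\,\Pi_Ju_{ri}+b,\qquad Y_i=\frac1a\sum_jz_{rij}\,v_{rj}^*x,$$
where $b$ is independent of $Z_r$.

The $Y_i$ are independent and standardized. They are uniformly square integrable. Indeed, truncating and recentering the $z_e$ splits $Y_i$ into a part with bounded fourth moment and a part with arbitrarily small variance.

Let $\tilde Y_i$ be the difference of two independent copies of $Y_i$. Since $\mathbb E|\tilde Y_i|^2=2$, there is $L$ with $\mathbb P(1\le|\tilde Y_i|\le L)\ge1/(2L^2)$. Let $I=\{i:1\le|\tilde Y_i|\le L\}$. By (F2), for small $\epsilon$,
$$\sum_i\|\Pi_Ju_{ri}\|^2=\operatorname{tr}\Pi_JT_r\ge c_0^2n/2 .$$
By Hoeffding's inequality, $\sum_{i\in I}\|\Pi_Ju_{ri}\|^2\ge cn$ outside an event of probability $\exp(-cn)$.

Multiply the $\tilde Y_i$ by independent signs, which preserves their law. Condition on everything except the signs in $I$. Then $\|\sum_i\pm\tilde Y_i\Pi_Ju_{ri}\|$ is a convex $L$-Lipschitz function of these signs, with mean square at least $cn$. By (A2) it exceeds $c'\sqrt n$ with probability at least $1-C\exp(-cn)$.

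For independent copies $V,V'$ of a random vector and any fixed $b$, we have $\mathbb P(\|V+b\|\le s)^2\le\mathbb P(\|V-V'\|\le2s)$. This proves (C.1).

**Step 2: large entries.** The expected number of entries of $w$ with modulus above one is $o(n)$. By Chernoff's bound, outside an event of exponentially small probability, there are at most $\epsilon n/2$ such entries, and the squared moduli of the other entries sum to at most $Cn$.

On this event, let $J\in\mathcal J$ consist of $u_e,v_e$ and the vectors attached to the large entries. The projection $\Pi_J$ annihilates the terms of $H$ coming from these entries. Hence $\|\Pi_JH\|_F^2\le C_1n$, with $C_1$ independent of $\epsilon$.

**Step 3: rounding.** Fix $\kappa=\min\big(c_2/(4\sqrt{C_1}),\,1/(4\sqrt K)\big)$. Identify $\mathbb C^N$ with $\mathbb R^{2N}$ through an eigenbasis of $D$. Let $\mathcal X$ be the set of points of the lattice $(\kappa/\sqrt{2N})\mathbb Z^{2N}$ with $\ell^1$ norm at most $6\sqrt{\epsilon n}$. Then
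$$|\mathcal X|\le2^m\binom{2N+m}{m},\qquad m=\lceil C\sqrt\epsilon\,n/\kappa\rceil .$$
Choose $\epsilon$ so small that $|\mathcal J||\mathcal X|\le\exp(c_2n/2)$. By a union bound, we may assume that $\|\Pi_JHx'\|>c_2$ for all $J\in\mathcal J$ and all $x'\in\mathcal X$ to which Step 1 applies.

Let $x$ be a unit vector with $\|D^{1/2}x\|\le\theta$, where $\theta$ is a small constant chosen after $\epsilon$. By (F1),
$$\|x\|_{\ell^1}\le\sqrt{2\epsilon n}+\theta\sqrt{2N/d}\le2\sqrt{\epsilon n}.$$
By (F3), $x^*T_{\bar\alpha}x\ge1/(4K)$ for some rich $\alpha$.

Round each real coordinate of $x$, independently and without bias, to one of the two neighboring lattice values. The result $x'$ satisfies $\|x'-x\|\le\kappa$, so Step 1 applies to it. Averaging over the rounding only,
$$\mathbb E\|x'\|_{\ell^1}=\|x\|_{\ell^1},\qquad\mathbb E\|\Pi_JH(x'-x)\|^2\le\frac{\kappa^2}N\|\Pi_JH\|_F^2\le C_1\kappa^2 .$$
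By Markov's inequality, some realization has $x'\in\mathcal X$ and $\|\Pi_JH(x'-x)\|\le2\sqrt{C_1}\kappa\le c_2/2$. Therefore
$$\|\Pi_eHx\|\ge\|\Pi_JHx\|\ge c_2/2 .$$
So (4.2) holds with the required probability. Let $\Omega_e$ be the event that (4.2) holds. It does not involve $w_e$.

**Step 4: the inverse.** Write $G_\lambda(1)^{-1}=B+\mathrm i\sqrt\lambda H$. By Lemma 4.1, $D\le B\le CI$ and $B\ge c(1-\lambda)I$, also if $\delta$ is decreased. This settles $\lambda\le1/2$.

For $\lambda>1/2$ let $y=G_\lambda(1)^{-1}x$. Then
$$\|B^{1/2}x\|^2\le\|x\|\|y\|,\qquad\|Hx\|\le C(\|y\|+\|B^{1/2}x\|).$$
By (4.2), $\|x\|\le C(\|y\|+\sqrt{\|x\|\|y\|})$. Hence $\|G_\lambda(1)\|\le C$, and (A1) gives the bound for all $t$. ∎

## D Results related to the resolvent

### D.1 Proof of Lemma 4.3

For non-random $Y$ we have $\mathbb EHYH=\mathcal S[Y]+\mathcal T[Y]$, where $\mathcal T[Y]=\frac\chi n\sum_\alpha T_\alpha Y^\top T_{\bar\alpha}$. Note that $\|\mathcal T[Y]\|\le C\|Y\|/n$. Gaussian integration by parts gives
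$$\mathbb E\,\mathrm i\sqrt\lambda HG_\lambda=\lambda\,\mathbb E(\mathcal S+\mathcal T)[G_\lambda]\,G_\lambda.\tag{D.1}$$
The definition of $G_\lambda$ gives
$$G_\lambda=M-M\big(\mathrm i\sqrt\lambda H-\lambda\mathcal S[M]+\delta\big)G_\lambda.\tag{D.2}$$
For any $Y$, $\sum_e(|v_e^*Yu_e|^2+|u_e^*Yv_e|^2)\le Cn\|Y\|^2$. By the Poincaré inequality and Lemma 4.2, the variances of $\langle T_\alpha G_\lambda\rangle$ and of $\mathcal V_{\alpha\beta}$ are therefore $\lesssim n^{-2}$. Hence
$$\big\|\mathbb EG_\lambda-M+\lambda M\mathcal S[\mathbb EG_\lambda-M]\,\mathbb EG_\lambda\big\|\lesssim1/n .$$

Put $\Delta_\alpha=\langle T_\alpha(\mathbb EG_\lambda-M)\rangle$. The last bound gives first $\|\mathbb EG_\lambda-M\|\lesssim|\Delta|+1/n$, and then $|(I+\lambda\mathcal K(t,t))\Delta|\lesssim|\Delta|^2+1/n$. By Lemma 4.1,
$$|\Delta|\le C\Lambda^k(|\Delta|^2+1/n).$$

Suppose that $\Lambda\le n^c$ with $c$ small. Then either $|\Delta|\le2C\Lambda^k/n$ or $|\Delta|\ge1/(2C\Lambda^k)$, and these ranges are disjoint. Since $\Delta$ is continuous in $\lambda$ and $\Delta\lesssim\delta$ at $\lambda=0$, the first alternative holds for all $\lambda$. If $\Lambda>n^c$, the trivial bound $\Delta\lesssim1$ already gives $\Delta\lesssim1/n$. This proves the first two claims.

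Now let $Y=G_\lambda(t_1)T_{\bar\beta}G_\lambda'(t_2)$. Integration by parts gives
$$\mathbb E\,\mathrm i\sqrt\lambda HY=\lambda\,\mathbb E(\mathcal S+\mathcal T)[G_\lambda(t_1)]\,Y+\lambda\vartheta\,\mathbb E(\mathcal S+\mathcal T)[Y]\,G_\lambda'(t_2).$$
Combining this with (D.2) and the bounds just proved,
$$\big\|\mathbb EY-M(t_1)T_{\bar\beta}M(t_2)+\lambda\vartheta M(t_1)\mathcal S[\mathbb EY]M(t_2)\big\|\lesssim1/n .$$
Taking traces against $T_\alpha$ gives $\|(I+\lambda\vartheta\mathcal K)\mathbb E\mathcal V-\mathcal K\|\lesssim1/n$. Lemma 4.1 completes the proof. ∎

### D.2 Proof of Lemma 4.4

The resolvent identity and Lemma 4.2 give
$$G-G^e=-\mathrm iG^eH_eG=-\mathrm iGH_eG^e,\qquad\|G-G^e\|\lesssim\min(|w_e|,1).\tag{D.3}$$
Hence $\Gamma_e\lesssim|v_e^*Gu_e|+|u_e^*Gv_e|+|w_e|$, and $\sum_e\mathbb E\Gamma_e^2\lesssim n$.

**Part 1.** Put
$$\eta_e=|x^*G^eu_e|+|x^*G^ev_e|+|u_e^*G^ey|+|v_e^*G^ey| .$$
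On $\{|w_e|\le1\}$, (D.3) bounds $\eta_e$ by a constant times the same expression with $G$ in place of $G^e$. This event is independent of $\eta_e$ and has probability at least $1/2$. Since $\sum_e(u_eu_e^*+v_ev_e^*)\le NI$, we get $\sum_e\mathbb E\eta_e^2\le Cn$.

By (D.3), $|x^*(G-G^e)y|$ is at most $C\eta_e|w_e|$. It is also at most $|x^*GH_eGy|+C\eta_e|w_e|^2$. Use the first bound when $|w_e|>\epsilon$ and the second otherwise. Since $\sum_e|x^*Gu_e|^2|v_e^*Gy|^2\le\|G\|^4$, and likewise with $u_e,v_e$ exchanged, Efron–Stein gives
$$\operatorname{Var}(x^*Gy)\le C\epsilon^2+o(1)\qquad\text{for every }\epsilon>0 .$$

The second-order Taylor remainder of $x^*Gy$ in $w_e$ is $-x^*G^eH_e(G-G^e)H_eG^ey$. It is at most $C\eta_e^2|w_e|^2\min(|w_e|,1)$ in modulus. By (A4) and (4.3), $\mathbb Ex^*Gy$ differs from its Gaussian counterpart by $o(1)$. Now apply Lemma 4.3.

**Part 2.** By (D.3),
$$\mathrm iv_e^*Gu_e=\gamma_e+\bar w_e\pi_e-w_e\gamma_e^2+O\big(|w_e|\min(|w_e|,1)\big).$$
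Since $v_e^*Mu_e=0$, part 1 and (D.3) show that $\gamma_e^2$ and $\pi_e-m_e$ tend to zero in $L^2$, uniformly in $e$. Both are independent of $w_e$. By (4.3), each summand in part 2 is $o(1/n)$, uniformly in $e$.

**Part 3.** Let $B=\sum_ek_eu_ev_e^*$. Then $\operatorname{tr}MB=0$, and the trace norm of $B$ is at most $\sqrt N\|B\|_F\le C(n\sum_e|k_e|^2)^{1/2}$. Part 1 and the singular value decomposition of $B$ give the required bound for
$$\sum_ek_ev_e^*Gu_e=\operatorname{tr}(G-M)B .$$
Also $\mathbb E|\sum_ek_e\bar w_em_e|^2\le Cn^{-1}\sum_e|k_e|^2$. Part 2 and Cauchy–Schwarz finish the proof.

**Part 4.** Regard $\mathcal V$ as a function of the independent pairs $(w_e,w_e')$. A derivative in one pair inserts a matrix of rank at most two into a normalized trace. By Lemma 4.2, the derivatives of orders one to three are at most $C/n$, for all values of the pair. Efron–Stein gives $\operatorname{Var}\mathcal V_{\alpha\beta}=O(1/n)$.

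The second-order Taylor remainder is at most $Cn^{-1}\min(h^2,h^3)$, where $h=|w_e|+|w_e'|$. The pair has the same first two moments as the Gaussian pair of Lemma 4.3. Apply (A4) to the pairs and use (4.3). The two expectations of $\mathcal V$ differ by $o(1)$, and Lemma 4.3 identifies the Gaussian one. ∎

### D.3 Proof of Lemma 4.5

We may assume that $\rho_e>0$. Let $\epsilon_e'$ be the maximum of $|x^*(G^e-M)y|$ over $x,y\in\{u_e/\|u_e\|,\,v_e/\|v_e\|\}$. Then
$$\epsilon_e'\lesssim1,\qquad\Gamma_e\le2\rho_e\epsilon_e',\qquad\pi_e-m_e\lesssim\rho_e^2\epsilon_e' .$$
Define
$$\epsilon_e=\epsilon_e'+\sup_w|r_e(w)|,\qquad Q_e(w)=|w|^2(\pi_e-m_e)-\tfrac12\big(w^2\gamma_e^2+\bar w^2\tilde\gamma_e^2\big).$$

**The expansions.** Suppose that $\omega\le c/\Lambda$. Put
$$y_0=|w|^2m_e,\qquad y_1=\frac{|w|^2\pi_e}{(1+w\gamma_e)(1+\bar w\tilde\gamma_e)} .$$
By (4.4),
$$r_e=\log(1+w\gamma_e)+\log(1+\bar w\tilde\gamma_e)+\log(1+y_1)-\log(1+y_0).$$
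Expand the first two logarithms to second order. The error is $\lesssim\epsilon_e'\omega^2|w|\Gamma_e$. With an error of the same size,
$$y_1-y_0=|w|^2(\pi_e-m_e)-|w|^2m_e\ell_e .$$
Finally, $\log(1+y_1)-\log(1+y_0)-(y_1-y_0)\lesssim\epsilon_e'\omega^4$. This proves (4.5) and (4.6) in this range.

For $\omega>c/\Lambda$ they follow term by term from $|r_e|\le\epsilon_e$, $|\ell_e|\le2\epsilon_e\omega$ and $Q_e\lesssim\epsilon_e\omega^2$.

**Moments at $t=1$.** Let $F=|1+w\gamma_e|^2+|w|^2\pi_e$. Then $F\le C(1+\omega^2)$. Also $F\ge1/4$ if $\omega\le c$, and always $F\ge\omega^2\pi_e/\rho_e^2$. Since $m_e(1)\asymp\rho_e^2$,
$$\sup_w|r_e(w)|\le C+\log_+(\rho_e^2/\pi_e).$$

To bound $\pi_e$ from below, let $B=D+\delta$ and $x=G^eu_e$. Then $u_e^*G^eu_e=x^*Bx$ and $\Pi_e(B+\mathrm iH)x=0$. By (4.2), $\|x\|^2\le Cx^*Bx$. On the other hand, $\|u_e\|^2\le\|(B-\mathrm iH^e)u_e\|\,\|x\|$. Therefore
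$$\frac{\|u_e\|^2}{u_e^*G^eu_e}\le C\,\frac{\|(B-\mathrm iH^e)u_e\|^2}{\|u_e\|^2}.$$
On $\Omega_e^c$ this holds with $1/\delta$ in place of $C$. The fraction on the right has bounded expectation, because $\|\mathbb E(H^e)^2\|\le C$. The same argument applies to $v_e$. Hence $\sup_w|r_e(w)|$ has bounded fourth moment at $t=1$.

**Moments at general $t$.** If $\operatorname{Re}Y>0$ and $s$ is real, then $\operatorname{tr}\log(Y+\mathrm isyy^*)-\operatorname{tr}\log Y$ is a continuous logarithm of $1+\mathrm isy^*Y^{-1}y$. The imaginary part of the latter number has the sign of $s$. So the logarithm has imaginary part at most $\pi$ in modulus.

As $H_e$ has rank at most two, $|\operatorname{Im}r_e|\le3\pi$. By (A1), $r_e$ differs from its value at $t=1$ by at most $6\pi\Lambda$. Thus $\mathbb E\epsilon_e^4\lesssim1$.

**Convergence.** Fix $t>0$. Since $m_e\ge c\rho_e^2$,
$$\Big|\frac F{1+|w|^2m_e}-1\Big|\le C\epsilon_e'\,\frac{\omega+\omega^2}{1+c\omega^2}\le C\epsilon_e'\qquad\text{for all }w .$$
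By Lemma 4.4(1) and (D.3), $\epsilon_e'\to0$ in probability, uniformly in $e$. The same is then true of $\epsilon_e$. The fourth moment bound gives $\max_e\mathbb E\epsilon_e^2\to0$. ∎
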